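# A Hidden Component Appears Abruptly: Exact Minimax Limits of Non-Gaussian Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

One non-Gaussian coordinate, mixed with $d-1$ Gaussian ones by an unknown invertible matrix, can be recovered from a number of samples $n$ proportional to $d$. We determine the constant of proportionality and the best attainable accuracy. Let $(n-d)/n\to\rho\in(0,1)$, and let $I(r)$ be the mutual information of the hidden law across a scalar Gaussian channel with signal-to-noise ratio $r$. The minimax share of the component's variance left unexplained on fresh data converges to $1/(1+r_*)$, where $r_*$ maximizes $\frac\rho2\log(1+r/\rho)-I(r)$. This holds for every hidden law with finite fourth moment and finite differential entropy, at all but countably many $\rho$. The same maximizer gives the optimal error for a vector planted in a random subspace. Below a critical ratio $n/d$ nothing can be learned, and at that ratio the risk jumps. Not knowing the covariance raises the critical ratio by at most one. The proof rests on an exact identity: a suitably randomized basis of the column span of the data is a sample with a uniformly distributed hidden direction.

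## 1 Introduction

With the mixing matrix in hand, a non-Gaussian source could be read off from each observation by one inner product. Without it, the source has to be recognized by the shape of its distribution. This is delicate when the dimension is comparable to the sample size, because pure noise then has projections that look far from Gaussian (Bickel et al., 2018). A failed search may reflect a weak algorithm, or data in which the true projection cannot be told from the spurious ones.

This problem is non-Gaussian component analysis (Blanchard et al., 2006). It includes learning the discriminant direction of a Gaussian mixture with unknown covariance from unlabeled data, and it is closely tied to finding a vector planted in a random subspace. It is also a standard source of statistical–computational gaps, yet its statistical side is understood mostly up to constants. *We ask how well any procedure can do, how many samples are needed before anything can be learned, and how much of that is due to the unknown covariance.*

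**How well any procedure can do.** Theorem 4 gives the limiting minimax risk over all estimators and all invertible mixing matrices. It is determined by the maximizer of

$$\Psi_\rho(r)=\frac\rho2\log\Big(1+\frac r\rho\Big)-I(r),\qquad \rho=\lim\frac{n-d}{n}.$$

**When recovery begins.** The risk tends to one below a critical ratio $n/d=\alpha_c$ and drops discontinuously there (Corollary 5). For a weak component whose first departure from normality is an excess kurtosis $\kappa$, the critical sample size is about $47.4\,d/\kappa^2$ (Corollary 6).

**What the covariance costs.** We also find the critical ratio $\Lambda$ when the covariance is known, and prove $\Lambda\le\alpha_c\le\Lambda+1$. The $d(d+1)/2$ additional parameters cost at most $d$ additional samples at the threshold.

The plan of the proof resembles that of Aimoldin et al. (2026), who computed the exact minimax risk of removing a mean shift. They reduce all linear maps to the choice of a subspace, place a uniform prior on the unknown direction, and randomize the Bayes rule so that its risk is constant. Here the risk must be made constant over all invertible matrices, and these carry no uniform prior. We show that a uniform direction still suffices, provided the hidden component is scaled to have variance $\rho$.

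## 2 Related work

**Sample size for non-Gaussian components.** With identity covariance, the statistical sample size is known in order of magnitude (Dudeja and Hsu, 2024), and efficient algorithms appear to need many more samples (Diakonikolas et al., 2017; Mao and Wein, 2021). For noiseless lattice-valued components, $d+1$ samples suffice (Zadik et al., 2022; Diakonikolas and Kane, 2022). For Gaussian mixtures with unknown covariance and diverging separation, optimal clustering rates are known when $d=O(\sqrt n)$ (Chen and Zhang, 2021) and when $n/(d\log n)\to\infty$ (Davis et al., 2021). Bui (2026) gives minimax rates for estimating such mixtures. We know of no published exact risk or critical ratio, with unknown covariance, for a non-Gaussian law with a density.

**Invariance and least favorable priors.** Every procedure invariant under the general linear group sees only the column span of the data. That group is not amenable, so the Hunt–Stein theorem does not justify restricting to such procedures (Eaton, 1989). Kiefer and Schwartz (1965) found proper priors, built on rank-one perturbations of the identity, under which invariant Gaussian tests are Bayes. Lemma 1 grew out of their construction and applies to an arbitrary hidden vector.

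**Bayes risk in proportional dimension.** Learning a uniform direction in an isotropic Gaussian background was studied by the nonrigorous replica method, which also predicted discontinuous transitions (Reimann and Van den Broeck, 1996; Buhot and Gordon, 1998). Barbier et al. (2019) proved the analogous formula for generalized linear models. We prove the version we need, Proposition 3, with established methods: information increments (Reeves and Pfister, 2019), adaptive interpolation (Barbier and Macris, 2019), its Hamilton–Jacobi form (Mourrat, 2021), and stochastic localization (Eldan, 2013). The main new step is the passage from that Bayes problem to the minimax problem over all mixing matrices.

## 3 Statistical experiment and loss

Write $N$ and $N_d$ for the standard normal laws on $\mathbb R$ and $\mathbb R^d$. Let $A$ be a known law with mean zero, variance one, finite fourth moment and finite differential entropy. The last condition means $\mathrm{KL}(A\|N)<\infty$. We observe

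$$X=ZT,\qquad Z=[\,y,\ G\,]\in\mathbb R^{n\times d}.\tag{1}$$

Here $y$ has i.i.d. entries of law $A$, the matrix $G$ is independent and standard Gaussian, and $T$ is an unknown invertible matrix. Unless stated otherwise, limits are taken with $d/n\to\gamma\in(0,1)$, and $\rho=1-\gamma$.

**A residual on fresh data.** An estimator chooses $b\ne0$ from $X$ and an independent seed. Its loss is one minus the squared correlation between the score $x^\top b$ of a fresh row and that row's hidden coordinate:

$$L(b,T)=1-\frac{(e_1^\top Tb)^2}{\|Tb\|^2},\qquad \mathcal R^*_{n,d}=\inf_b\sup_T\mathbb E\,L(b,T).\tag{2}$$

**The planted vector problem.** The column span $V$ of $X$ is a uniformly random $d$-dimensional subspace containing $y$. Set

$$\mathcal R^{\rm span}_{n,d}=\inf_{\hat y}\mathbb E\sin^2\angle(\hat y,y),\tag{3}$$

where $\hat y$ depends on $V$ and a seed. We may take $\hat y\in V$, since projection onto $V$ cannot increase this loss.

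**A scalar channel.** Let $g\sim N$ be independent of $y_1$. Put $I(r)=I(y_1;\sqrt r\,y_1+g)$, $M_r=\operatorname{Var}(y_1\mid\sqrt r\,y_1+g)$ and $\operatorname{mmse}(r)=\mathbb EM_r$. We use the following facts (Guo et al., 2005, 2011):

$$I'(r)=\tfrac12\operatorname{mmse}(r),\qquad \operatorname{mmse}'(r)=-\mathbb EM_r^2,\qquad I(r)=\tfrac r2-\tfrac{r^2}4+o(r^2)\ \text{ as }r\downarrow0.\tag{4}$$

If $\xi_1$ has law $H$, let $H_q$ be the law of $\sqrt q\,\xi_1+\sqrt{1-q}\,g$. Define

$$D_H(q)=\mathrm{KL}(H_q\|N),\qquad \Gamma(q)=-\tfrac12\{q+\log(1-q)\}.$$

When $H$ is the law of $\sqrt\tau\,y_1$, the entropy of $H_q$ is $I(\frac{\tau q}{1-q})+\frac12\log(2\pi e(1-q))$. Hence

$$D_H(q)=-I\Big(\frac{\tau q}{1-q}\Big)-\frac12\log(1-q)-\frac{(1-\tau)q}2,\qquad 0\le q<1.\tag{5}$$

## 4 The exact cost of an unknown mixing matrix

For $\xi\in\mathbb R^n$, the *hidden-direction sample* with hidden vector $\xi$ is

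$$\mathsf X(\xi)=\xi v^\top+G_0(I_d-vv^\top),$$

where $v$ is uniform on $\mathbb S^{d-1}$ and $G_0$ is an independent standard Gaussian $n\times d$ matrix. Such a sample can be generated from the span alone.

**Lemma 1 (A span is a hidden-direction sample).** *Let $2\le d<n$. Draw a uniformly random orthonormal basis $U$ of $V$ and an independent Wishart matrix $W\sim W_d(n-1,I_d)$. Conditionally on $y$,*

$$X^*:=UW^{1/2}\ \overset{d}{=}\ \mathsf X\big(R\,y/\|y\|\big),$$

*where $R^2\sim\chi^2_{n-d}$ is independent of $(y,v,G_0)$.*

The new hidden vector is close to $\sqrt\rho\,y$, whatever $T$ was. The next lemma turns an estimate of $y$ into a direction that works on fresh data.

**Lemma 2 (From the span to fresh data).** *Let $\hat y\in V\setminus\{0\}$ depend only on $V$ and a seed. Let $b$ solve $Xb=\hat y$, and put $S=\sin^2\angle(\hat y,y)$. Then $L(b,T)$ does not depend on $T$, and*

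$$L(b,T)=\frac{S}{\rho+\gamma S}+o_P(1).$$

It remains to solve the Bayes problem with a uniform direction.

**Proposition 3 (Learning a uniform direction).** *Let $H$ be a centered law with finite fourth moment and $\mathrm{KL}(H\|N)<\infty$. Observe $\mathsf X(\xi)$, where $\xi$ has i.i.d. entries of law $H$ and $n/d\to\alpha\in(0,\infty)$. Suppose that $\alpha D_H-\Gamma$ has a unique maximizer $q_*$ on $[0,1)$.*

*(i) Every unit-vector estimator $w$ satisfies $(w^\top v)^2\le q_*+o_P(1)$.*

*(ii) If $q_*>0$, there is a unit-vector estimator $\hat w$, defined for any number of rows, with $|\hat w^\top v|\to\sqrt{q_*}$ in probability. The absolute value can be dropped if $H$ is not symmetric. If $\hat w_{-J}$ is computed without a deterministic set $J$ of $o(n)$ rows, then $|\hat w^\top\hat w_{-J}|\to1$ in probability.*

**Theorem 4 (Exact minimax risk).** *The function $\Psi_\rho(r)=\frac\rho2\log(1+r/\rho)-I(r)$ attains its maximum on $[0,\infty)$. For all but countably many $\rho\in(0,1)$ the maximizer $r_*$ is unique. Whenever it is unique,*

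$$\mathcal R^*_{n,d}\longrightarrow\frac1{1+r_*},\qquad \mathcal R^{\rm span}_{n,d}\longrightarrow\frac{\rho}{\rho+r_*}=\operatorname{mmse}(r_*).\tag{6}$$

*For any continuous nondecreasing $\ell$ on $[0,1]$, the minimax risk under the loss $\ell(L)$ tends to $\ell(1/(1+r_*))$.*

**Why the bounds meet.** For the lower bound, draw $T$ so that $X=\mathsf X(\sqrt\rho\,y)$. With $\tau=\rho$, the terms linear in $q$ cancel between (5) and $\Gamma$, leaving

$$D_H(q)-\gamma\,\Gamma(q)=\Psi_\rho(r),\qquad r=\frac{\rho q}{1-q}.\tag{7}$$

Proposition 3(i) then bounds every estimator. For the upper bound, Lemma 1 converts any data set into nearly this same experiment. A rule that is optimal there can be run on $X^*$, and its risk is the same for every $T$. Appendix C gives the details.

**Reading the formula.** The best score on a fresh row behaves like $\pm\sqrt{r_*}\,y_1+g$. The first term of $\Psi_\rho$ is the capacity of a Gaussian channel that spends power $r$ on a fraction $\rho$ of the coordinates. Recovery starts when this capacity exceeds $I(r)$ for some $r$.

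The least favorable covariance is $I_d-\gamma vv^\top$. The limit is therefore unchanged if the covariance is known to have condition number at most $1/\rho$.

## 5 When recovery begins

Assume that $A$ is not Gaussian, and define

$$\alpha_c=\inf\Big\{\alpha>1:\max_r\Psi_{1-1/\alpha}(r)>0\Big\},\qquad \Lambda=\inf_{0<p<1}\frac{\Gamma(p)}{D_A(p)}.$$

**Corollary 5 (A discontinuous threshold).** *We have $1<\alpha_c<\infty$. Let $n/d\to\alpha$.*

*(i) If $\alpha<\alpha_c$, then $\mathcal R^*_{n,d}\to1$. There is $r_0>0$, depending only on $A$, such that $\limsup\mathcal R^*_{n,d}\le1/(1+r_0)$ for every $\alpha>\alpha_c$.*

*(ii) If the covariance $T^\top T$ is known, the minimax risk tends to one for $\alpha<\Lambda$ and has limit superior below one for $\alpha>\Lambda$.*

*(iii) $\Lambda\le\alpha_c\le\Lambda+1$.*

**Corollary 6 (Weak components).** *Let $A^0$ be a compactly supported law with mean zero and variance one. Let $j\ge3$ be the order of its first nonzero cumulant beyond the second. Take $A=A^0_\varepsilon$, and let $\kappa$ be the $j$th cumulant of $A$. As $\varepsilon\to0$,*

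$$\alpha_c\sim\frac{j!}{\kappa^2}\,\min_{0<p<1}\frac{-p-\log(1-p)}{p^j}.$$

This is about $8.7/\kappa^2$ for skewness and $47.4/\kappa^2$ for excess kurtosis. The same minimization governs the spherical spiked tensor model (Jagannath et al., 2020).

**Application to two Gaussian clusters.** Unlabeled data from $\frac12N(\mu,\Sigma)+\frac12N(-\mu,\Sigma)$ with $\mu^\top\Sigma^{-1}\mu=\Delta$ follow (1), with $A$ the law of $(\pm\sqrt\Delta+g)/\sqrt{1+\Delta}$. The chain rule gives

$$I(r)=\frac12\log\Big(1+\frac r{1+\Delta}\Big)+I_\pm(s(r)),\qquad s(r)=\frac{r\Delta}{1+\Delta+r},$$

where $I_\pm<\log2$ is the information of a fair sign. By Theorem 4, the minimax error of a linear classifier on fresh data, up to a swap of labels, tends to $\Phi(-\sqrt{s(r_*)})$. Here $\Phi$ is the normal distribution function.

At $n=2d$, taking $r=\Delta$ shows that recovery is possible once $(1+\Delta)^2\ge16(1+2\Delta)$, that is, $\Delta\ge15+4\sqrt{15}\approx30.49$. A hand evaluation of $\Psi_{1/2}$, given only as an illustration, places the transition between $30$ and this value. At $\Delta=30$ the centers are almost eleven standard deviations apart, and the minimax error is still that of a coin flip.

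## 6 Discussion

Theorem 4 separates two reasons why a search for a non-Gaussian projection can fail. Below $\alpha_c$, no amount of computation helps in the worst case. Above it, any asymptotic risk beyond $1/(1+r_*)$ is due to the procedure.

**Limitations.** The attaining estimator knows $A$ and integrates over a sphere, and we make no claim that it is efficient. Laws with atoms are excluded. At the countably many $\rho$ with several maximizers, monotonicity in $n$ only places the limit points of $\mathcal R^*_{n,d}$ between the one-sided limits of (6).

**Open questions.** Several hidden components would call for a matrix version of $\Psi_\rho$. It is also open whether the same risk is attainable without knowing $A$, and whether a component can be detected below $\alpha_c$.

## References

Aimoldin, A., Chen, Y., Mussabayeva, A., and Liu, X. (2026). Detecting a shift is not enough: Exact minimax limits of linear representation repair. arXiv preprint.

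Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116.

Barbier, J. and Macris, N. (2019). The adaptive interpolation method. *Probab. Theory Related Fields* 174.

Bickel, P., Kur, G., and Nadler, B. (2018). Projection pursuit in high dimensions. *PNAS* 115.

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V., and Müller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. *JMLR* 7.

Buhot, A. and Gordon, M. (1998). Phase transitions in optimal unsupervised learning. *Phys. Rev. E* 57.

Bui, Q. D. (2026). Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146.

Chen, X. and Zhang, A. Y. (2021). Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.

Davis, D., Díaz, M., and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

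Diakonikolas, I. and Kane, D. (2022). Non-Gaussian component analysis via lattice basis reduction. *COLT*.

Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.* 52.

Eaton, M. (1989). *Group Invariance Applications in Statistics*. IMS.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA* 23.

Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.

Guo, D., Wu, Y., Shamai, S., and Verdú, S. (2011). Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* 57.

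Jagannath, A., Lopatto, P., and Miolane, L. (2020). Statistical thresholds for tensor PCA. *Ann. Appl. Probab.* 30.

Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Ann. Math. Statist.* 36.

Mao, C. and Wein, A. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Mourrat, J.-C. (2021). Hamilton–Jacobi equations for mean-field disordered systems. *Ann. H. Lebesgue* 4.

Reeves, G. and Pfister, H. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory* 65.

Reimann, P. and Van den Broeck, C. (1996). Learning by examples from a nonuniform distribution. *Phys. Rev. E* 53.

Tyler, D. (1987). Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika* 74.

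Zadik, I., Song, M. J., Wein, A., and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. *COLT*. arXiv:2112.03898.

# Supplementary Materials

**Roadmap.** Appendix A proves the two reductions and Appendix B proves Proposition 3. Appendix C combines them into Theorem 4. Appendix D proves the corollaries.

## A Proofs of Lemmas 1 and 2

### A.1 The randomized basis

Both sides of Lemma 1 depend on $y$ only through $u=y/\|y\|$, and both conditional laws are equivariant under rotations of $\mathbb R^n$. It therefore suffices to compare their joint laws with $u$ when $u$ is uniform on the sphere.

On the left, $U$ is then a uniform orthonormal $d$-frame independent of $W$. Given $X^*$, the vector $u$ is uniform on the unit sphere of its column span.

On the right, $Ru$ has density proportional to $\|\xi\|^{-d}e^{-\|\xi\|^2/2}$ on $\mathbb R^n$. Hence the pair $(\mathsf X,v)$ has density proportional to

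$$e^{-\|\mathsf X\|_F^2/2}\,\|\mathsf Xv\|^{-d},$$

and $u=\mathsf Xv/\|\mathsf Xv\|$. For fixed $\mathsf X$, the map $v\mapsto u$ onto the unit sphere of the column span has Jacobian $\det(\mathsf X^\top\mathsf X)^{1/2}\|\mathsf Xv\|^{-d}$. This is the angular Gaussian density (Tyler, 1987).

So, given $\mathsf X$, the vector $u$ is uniform on that sphere, and $\mathsf X$ has density proportional to $\det(\mathsf X^\top\mathsf X)^{-1/2}e^{-\|\mathsf X\|_F^2/2}$. The polar factors of a standard Gaussian matrix are a uniform frame and the square root of an independent $W_d(n,I_d)$ matrix. The determinant factor lowers the degrees of freedom to $n-1$. The two joint laws agree. ∎

### A.2 The fresh residual

The vector $Tb=(b_1,b_2)\in\mathbb R\times\mathbb R^{d-1}$ solves $yb_1+Gb_2=\hat y$. Neither this equation nor $V$ involves $T$.

Write $G=u\zeta^\top+U_\perp W_\perp^{1/2}$, where the second term is the polar decomposition of the part of $G$ orthogonal to $u$. Then $\zeta\sim N_{d-1}$ and $W_\perp\sim W_{d-1}(n-1,I)$ are independent of each other and of $(y,U_\perp)$, which determines $V$.

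Normalize $\hat y=\pm\sqrt{1-S}\,u+\sqrt S\,U_\perp e$ with $\|e\|=1$. Then

$$b_2=\sqrt S\,W_\perp^{-1/2}e,\qquad \|y\|b_1=\pm\sqrt{1-S}-\zeta^\top b_2.$$

Since $e$ is independent of $W_\perp$, we have $1/(e^\top W_\perp^{-1}e)\sim\chi^2_{n-d+1}$. Thus $n\|b_2\|^2=S/\rho+o_P(1)$ and $\zeta^\top b_2=o_P(1)$, so $nb_1^2=1-S+o_P(1)$. Substituting in $L=\|b_2\|^2/(b_1^2+\|b_2\|^2)$ proves the lemma. ∎

## B Proof of Proposition 3

### B.1 Notation and an auxiliary observation

Write $D=D_H$, $f=\mathrm dH/\mathrm dN$, and

$$f_q(t)=\frac{\mathrm dH_q}{\mathrm dN}(t)=\mathbb Ef(\sqrt q\,t+\sqrt{1-q}\,g).$$

Let $\tau$ be the variance of $H$. Applying (4) and (5) to the standardized law gives $D(0)=D'(0)=0$ and

$$2D''(q)=\mathbb E\Big(\frac{\tau M_r}{(1-q)^2}-\frac1{1-q}\Big)^2,\qquad r=\frac{\tau q}{1-q}.$$

So $D$ is convex and nondecreasing. The fourth moment bounds $\mathbb EM_r^2$, so $D'$ is Lipschitz on compact subsets of $[0,1)$. Data processing and lower semicontinuity make $D$ continuous at $1$.

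Call $H$ *smoothed* if $H=H^0_{1-\varepsilon}$ for some $\varepsilon\in(0,1)$ and some $H^0$ satisfying the same moment and entropy conditions. Then $D(q)=D_{H^0}((1-\varepsilon)q)$ has a Lipschitz derivative on $[0,1]$, and $f(t)\le\varepsilon^{-1/2}e^{t^2/2}$.

Given $v$, the rows $x_1,x_2,\dots$ are i.i.d. with density $f(x^\top v)$ relative to $N_d$. Add the observation $Y_h=h\sqrt d\,v+B_h$, where $B$ is an independent Brownian motion in $\mathbb R^d$. Let $\mathcal G_{k,h}$ be generated by the first $k$ rows and by $Y$ up to time $h$. With $\mathrm du$ the uniform law on the sphere, define

$$\mathcal Z_{k,h}=\int\prod_{i\le k}f(x_i^\top u)\,e^{\sqrt d\,Y_h^\top u-hd/2}\,\mathrm du,\qquad F_d(k,h)=\frac1d\,\mathbb E\log\mathcal Z_{k,h}.$$

Thus $\mathcal Z$ is the likelihood ratio against pure Gaussian noise.

Let $\bar v$ and $C$ be the posterior mean and covariance of $v$. Itô's formula, with $\tilde B$ the innovation Brownian motion, gives

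$$\mathrm d\bar v=\sqrt d\,C\,\mathrm d\tilde B,\qquad \mathrm d\log\mathcal Z=\tfrac d2\|\bar v\|^2\,\mathrm dh+\sqrt d\,\bar v^\top\mathrm d\tilde B.\tag{8}$$

Hence $\partial_hF_d=\frac12\mathbb E\|\bar v\|^2\in[0,\frac12]$ and $\partial_h\mathbb E\|\bar v\|^2=d\,\mathbb E\|C\|_F^2$. In particular, $F_d$ is convex in $h$.

The predictive density of the next row is $p_{k,h}(x)=\mathbb E[f(x^\top v)\mid\mathcal G_{k,h}]$, and

$$K_d(k,h):=d\{F_d(k+1,h)-F_d(k,h)\}=\mathbb E\int p_{k,h}\log p_{k,h}\,\mathrm dN_d.\tag{9}$$

By Jensen's inequality, $K_d$ lies in $[0,D(1)]$ and is nondecreasing in $k$. So $F_d$ is also convex in $k$.

Finally, $\|Y_h\|^2/d\to h^2+h$, and one coordinate of $u$ has density proportional to $(1-t^2)^{(d-3)/2}$. Laplace's method gives

$$F_d(0,h)\to\psi(h):=\tfrac12\{h-\log(1+h)\}=\max_{0\le p<1}\{hp/2-\Gamma(p)\}.\tag{10}$$

### B.2 The law of a new row

**Lemma 7.** *Let $\nu$ be a law on $\mathbb S^{d-1}$ with covariance $C$ and mean $\bar u=\sqrt Q\,w$, where $\|w\|=1$. Put $p(x)=\int f(x^\top u)\,\nu(\mathrm du)$. As $\|C\|_F\to0$, uniformly in $d$ and $\nu$,*

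$$\|p-f_Q(w^\top\cdot)\|_{L^1(N_d)}\to0,\qquad \int p\log p\,\mathrm dN_d-D(Q)\to0.$$

*Proof.* Both $p$ and $f_Q(w^\top\cdot)$ are images of $f$ under linear $L^1$ contractions. Polynomials are dense in $L^1(N)$, so for the first claim we may replace $f$ by a normalized Hermite polynomial of degree $j$. With $u,u'$ independent of law $\nu$, the squared $L^2$ distance is then

$$\mathbb E(u^\top u')^j-2\,\mathbb E(u^\top\bar u)^j+Q^j.$$

This tends to zero, because $\mathbb E(u^\top u'-Q)^2=\|C\|_F^2+2\bar u^\top C\bar u$ and $\mathbb E(u^\top\bar u-Q)^2=\bar u^\top C\bar u$.

For the second claim, note that $t\log_+(t/M)$ is convex. For $M>1$, Jensen's inequality gives

$$\int_{p>M^2}p\log p\,\mathrm dN_d\le2\int f\log_+(f/M)\,\mathrm dN.$$

The right side vanishes as $M\to\infty$, and the same bound holds for $f_Q$. Both entropy integrands are therefore uniformly integrable, so the first claim implies the second. ∎

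### B.3 Concentration

Let $F_d^\varepsilon$ and $\mathcal Z^\varepsilon$ refer to the law $H_{1-\varepsilon}$. Its rows are obtained as $\sqrt{1-\varepsilon}\,x_i+\sqrt\varepsilon\,g_i$, with independent $g_i\sim N_d$.

**Lemma 8.** *We have*

$$0\le F_d(k,h)-F_d^\varepsilon(k,h)\le\tfrac kd\{D(1)-D(1-\varepsilon)\}.\tag{11}$$

*For $k=O(d)$ and fixed $h$, $\frac1d\log\mathcal Z_{k,h}-F_d(k,h)\to0$ in $L^1$.*

*Proof.* The smoothing preserves $N_d$, so data processing gives the first inequality. For the second, write

$$dF_d=kD(1)+hd/2-I(v;x_1,\dots,x_k,Y_h),$$

and note that smoothing cannot increase the mutual information.

Suppose first that $H$ is smoothed. By rotation invariance, the conditional law of $\log\mathcal Z$ given $v$ does not depend on $v$. We apply the Efron–Stein inequality conditionally on $v$. Removing row $i$ changes $\log\mathcal Z$ by $\log p(x_i)$, where $p$ is the predictive density given the other observations. By convexity of $t\log_+^2t$, the second moment of this change is

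$$\mathbb E\int p\log^2p\,\mathrm dN_d\le1+\int f\log_+^2f\,\mathrm dN.$$

This is finite, because $\log f(t)\le\text{const}+t^2/2$ and $H$ has a fourth moment. Also, $\log\mathcal Z$ is $\sqrt d$-Lipschitz in $Y_h$, which contributes at most $hd$ by the Gaussian Poincaré inequality. Hence $\operatorname{Var}\log\mathcal Z=O(d)$.

For general $H$, a change of measure gives $\mathbb E[\mathcal Z^\varepsilon/\mathcal Z]\le1$. The negative part of $\log(\mathcal Z/\mathcal Z^\varepsilon)$ therefore has mean at most one, and

$$\mathbb E|\log\mathcal Z-\log\mathcal Z^\varepsilon|\le d(F_d-F^\varepsilon_d)+2.$$

Apply the smoothed case and (11), then let $\varepsilon\to0$. ∎

**Lemma 9.** *Suppose $k=O(d)$ and $F_d(k,\cdot)$ converges pointwise to a function that has derivative $q/2$ at some $h>0$. Then, at $(k,h)$, both $\|\bar v\|^2\to q$ and $\|C\|_F\to0$ in $L^1$.*

*Proof.* Fix $\delta>0$. Convexity gives $\mathbb E\|\bar v_h\|^2\to q$ and $\limsup\mathbb E\|\bar v_{h+\delta}\|^2\le q+\omega$, where $\omega\to0$ as $\delta\to0$. Since $\bar v$ is a martingale,

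$$\mathbb E\|\bar v_t-\bar v_h\|^2\le\omega+o(1)\qquad\text{uniformly in }t\in[h,h+\delta].$$

By (8), the variable $\frac2{d\delta}(\log\mathcal Z_{k,h+\delta}-\log\mathcal Z_{k,h})$ is within $2\sqrt\omega+o(1)$ of $\|\bar v_h\|^2$ in $L^1$. By Lemma 8, it converges in $L^1$ to a constant in $[q,q+\omega]$. Letting $\delta\to0$ proves the first claim.

Since $\mathbb E\|\bar v\|^2\le1$, some $t\in[h,h+\delta]$ has $\mathbb E\|C_t\|_F^2\le1/(d\delta)$. The identity

$$C_h=\mathbb E[C_t\mid\mathcal G_{k,h}]+\operatorname{Cov}(\bar v_t\mid\mathcal G_{k,h})$$

then gives $\mathbb E\|C_h\|_F\le\omega+o(1)$. ∎

### B.4 The limit of the likelihood ratio

**Lemma 10.** *If $k/d\to a\ge0$ and $h\ge0$, then*

$$F_d(k,h)\to F_\infty(a,h):=\max_{0\le p<1}\{aD(p)+hp/2-\Gamma(p)\}.$$

*Proof.* By (11) and uniform continuity of $D$, we may assume that $H$ is smoothed.

Interpolated linearly in $k/d$, the functions $F_d$ are uniformly Lipschitz. Let $F$ be a subsequential locally uniform limit. It is convex in each variable, and $F(0,\cdot)=\psi$. Put $q=2\partial_hF\in[0,1]$. At an interior point of differentiability, convexity gives $K_d\to\partial_aF$, while Lemmas 7 and 9 give $K_d\to D(q)$. Thus

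$$\partial_aF=D(q)\quad\text{almost everywhere}.\tag{12}$$

*Lower bound.* Fix $p\in[0,1)$. Convexity of $D$ gives $\partial_aF\ge D(p)+D'(p)(q-p)$ almost everywhere. Integrate along $t\mapsto(a-t,\,h+2tD'(p))$. This is valid for almost every $h$ by Fubini's theorem, and the result extends to every $h$ by continuity. Together with (10), it gives

$$F(a,h)\ge\psi(h+2aD'(p))+a\{D(p)-pD'(p)\}\ge aD(p)+hp/2-\Gamma(p).$$

*Upper bound.* Average translates of $F$ against a smooth probability density supported in $[0,\eta]^2$, and call the result $F^\eta$. Then $q^\eta=2\partial_hF^\eta$ is smooth, takes values in $[0,1]$, and is nondecreasing in $h$. By (12), the error $e^\eta=\partial_aF^\eta-D(q^\eta)$ tends to zero in $L^1_{\rm loc}$ as $\eta\to0$.

Fix $a$ and solve

$$\dot h_t=2D'(q_t),\qquad q_t=q^\eta(a-t,h_t),\qquad h_0=h.$$

The velocity is nonnegative, bounded, Lipschitz and nondecreasing in position. So $h\mapsto h_t$ is increasing and does not shrink lengths. Differentiating $F^\eta(a-t,h_t)$ gives

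$$F^\eta(a,h)=\psi(h_a)+\int_0^a\{D(q_t)-q_tD'(q_t)\}\,\mathrm dt+\int_0^ae^\eta(a-t,h_t)\,\mathrm dt+O(\eta).$$

By (10), the first two terms sum to

$$\max_p\Big[\frac{hp}2-\Gamma(p)+\int_0^a\{D(q_t)+(p-q_t)D'(q_t)\}\,\mathrm dt\Big].$$

Convexity of $D$ bounds this by $F_\infty(a,h)$.

Now integrate over $h$ in a bounded interval. Since the flow does not shrink lengths, the third term contributes at most the $L^1$ norm of $e^\eta$ on a fixed compact set. Letting $\eta\to0$ shows that $F(a,\cdot)-F_\infty(a,\cdot)$ has nonpositive integral over every interval. Continuity gives $F\le F_\infty$. ∎

### B.5 Removing the auxiliary observation

Since $D$ is bounded and $\Gamma(p)\to\infty$ as $p\to1$, the maximizers in Lemma 10 tend to $q_*$ as $(a,h)\to(\alpha,0)$. This has two consequences. First, $F_\infty(\cdot,0)$ is differentiable at $\alpha$ with derivative $D(q_*)$. Second, $2\partial_hF_\infty(\alpha,h)$, which exists for all but countably many $h$, tends to $q_*$ as $h\downarrow0$.

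Lemma 9 and a diagonal argument now give $h_n\downarrow0$ such that, for both $k=n$ and $k=n-|J|$,

$$\|\bar v_{k,h_n}\|^2\to q_*,\qquad\|C_{k,h_n}\|_F\to0\qquad\text{in }L^1.\tag{13}$$

Any unit vector $w$ computed from $\mathcal G_{k,h_n}$ and a seed satisfies $\mathbb E(w^\top(v-\bar v))^2\le\mathbb E\|C\|_F$. Hence $|w^\top v|\le\|\bar v\|+o_P(1)$, which proves (i).

For (ii), exchangeability lets us take $J$ to be the last rows. Put $w_k=\bar v_{k,h_n}/\|\bar v_{k,h_n}\|$. The preceding bound gives $w_k^\top v\to\sqrt{q_*}$. The martingale property and (13) give $\|w_n-w_{n-|J|}\|\to0$. Both limits are in probability.

These vectors use $Y$, so we must recover them from the rows alone. Lemma 7 gives $K_d(k,h_n)\to D(q_*)$. Convexity in $k$ and differentiability of $F_\infty(\cdot,0)$ give $K_d(k,0)\to D(q_*)$ as well. Since $p_{k,0}=\mathbb E[p_{k,h_n}\mid\mathcal G_{k,0}]$,

$$\mathbb E\,\mathrm{KL}(p_{k,h_n}\|p_{k,0})=K_d(k,h_n)-K_d(k,0)\to0.$$

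Pinsker's inequality, Lemma 7 and the $L^1$ continuity of $q\mapsto f_q$ yield

$$\|p_{k,0}-f_{q_*}(w_k^\top\cdot)\|_{L^1}\to0\quad\text{in probability}.$$

Let $\hat w_k$ be a measurable minimizer of $\|p_{k,0}-f_{q_*}(w^\top\cdot)\|_{L^1}$ over unit vectors $w$. It depends only on the rows, and

$$\|f_{q_*}(\hat w_k^\top\cdot)-f_{q_*}(w_k^\top\cdot)\|_{L^1}\to0\quad\text{in probability}.$$

This distance is a continuous function of $\hat w_k^\top w_k$ that does not depend on $d$. The function $f_{q_*}$ is not constant, since $\alpha D(q_*)\ge\Gamma(q_*)>0$. So the distance vanishes only at inner product $1$, and also at $-1$ exactly when $H_{q_*}$, or equivalently $H$, is symmetric. Thus $\hat w_k=\pm w_k+o_P(1)$ in norm, with the plus sign if $H$ is not symmetric. This proves (ii). ∎

## C Proof of Theorem 4

### C.1 The maximizer

Equation (5) with $\tau=1$ gives $I(r)\ge\frac12\log(1+r)-\mathrm{KL}(A\|N)$. Hence $\Psi_\rho(r)\to-\infty$, and a maximizer exists.

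If $\rho_1<\rho_2$, then $\Psi_{\rho_2}-\Psi_{\rho_1}$ is strictly increasing in $r$. Every maximizer for $\rho_2$ is therefore at least every maximizer for $\rho_1$. The intervals spanned by the maximizers have disjoint interiors, so only countably many are nondegenerate.

By (4), stationarity gives $\operatorname{mmse}(r_*)=\rho/(\rho+r_*)$. This also holds when $r_*=0$.

### C.2 Lower bound

Take $T=\operatorname{diag}(\sqrt\rho,1,\dots,1)\,O$ with $O$ Haar distributed, and put $v=O^\top e_1$. Then $X$ is distributed as $\mathsf X(\sqrt\rho\,y)$. For unit $b$,

$$L(b,T)=\frac{1-Q}{1-\gamma Q},\qquad Q=(b^\top v)^2,$$

which decreases in $Q$. By (7), Proposition 3 applies with $\alpha=1/\gamma$ and $q_*=r_*/(\rho+r_*)$. Under this prior, every estimator therefore has

$$L\ge\frac{1-q_*}{1-\gamma q_*}-o_P(1)=\frac1{1+r_*}-o_P(1).\tag{14}$$

### C.3 Upper bound

For each $\delta>0$ we construct $\hat y$ from $V$ and a seed such that

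$$\mathbb P\{\sin^2\angle(\hat y,y)\le\operatorname{mmse}(r_*)+\delta\}\to1.\tag{15}$$

This is trivial if $r_*=0$, so assume $r_*>0$.

**Step 1: a sample with a fixed hidden law.** Choose $\gamma'\in(\gamma,1)$ and $\varepsilon\in(0,1)$, and put $\rho'=1-\gamma'$. Enlarge $V$ by independent Gaussian vectors to dimension $d'=\lceil\gamma'n\rceil$. Form $X^*$ from the enlarged space as in Lemma 1. Set $\tilde X=\sqrt{1-\varepsilon}\,X^*+\sqrt\varepsilon\,G'$, with $G'$ an independent standard Gaussian matrix.

By Lemma 1, $\tilde X$ is a hidden-direction sample with hidden vector $\sqrt{1-\varepsilon}\,Ry/\|y\|+\sqrt\varepsilon\,z$, where $z\sim N_n$. Let $\mathbb P_0$ be the model in which this vector is replaced by

$$\xi=\sqrt{(1-\varepsilon)\rho'}\,y+\sqrt\varepsilon\,z.$$

Given $(y,R)$, the two hidden vectors are Gaussian with covariance $\varepsilon I_n$. The squared Mahalanobis distance between their means is

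$$\theta_n=\frac{1-\varepsilon}\varepsilon\big(R-\sqrt{\rho'}\,\|y\|\big)^2.$$

We have $R=\sqrt{\rho'n}+O_P(1)$ and, by the fourth moment, $\|y\|=\sqrt n+O_P(1)$. So $\theta_n=O_P(1)$. For any event $E$ determined by $(y,\tilde X)$ and any $M$, the Cauchy–Schwarz inequality gives

$$\mathbb P(E)\le\mathbb P(\theta_n>M)+e^{M/2}\,\mathbb P_0(E)^{1/2}.$$

It therefore suffices to prove (15) under $\mathbb P_0$, for an estimator computed from $\tilde X$.

**Step 2: the choice of $\gamma'$ and $\varepsilon$.** Under $\mathbb P_0$, the entries of $\xi$ are i.i.d. with a fixed law $H$. Put $p=(1-\varepsilon)q$ and $r=\rho'p/(1-p)$. By (7),

$$D_H(q)-\gamma'\Gamma(q)=\Psi_{\rho'}(r)-\gamma'\Big\{\Gamma\Big(\frac p{1-\varepsilon}\Big)-\Gamma(p)\Big\}.$$

Increasing $\varepsilon$ subtracts a strictly increasing function of $r$ and shortens the domain. As in C.1, the maximizer $r'$ is unique for all but countably many $\varepsilon$.

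The objective vanishes at zero, is bounded above by $\Psi_\rho$, and converges to $\Psi_\rho$ locally uniformly as $(\gamma',\varepsilon)\to(\gamma,0)$. Hence its maximizers tend to $r_*$. Fix $\gamma'$ and $\varepsilon$ such that $r'$ is unique and positive and $\operatorname{mmse}(r')<\operatorname{mmse}(r_*)+\delta/2$. Let $q'$ be the corresponding value of $q$.

The variable $t_1=\sqrt{q'}\,\xi_1+\sqrt{1-q'}\,g$ observes $y_1$ in Gaussian noise at signal-to-noise ratio $r'$. Clipping $\mathbb E[y_1\mid t_1]$ at a high level gives a bounded continuous function $\varphi$ with

$$1-\frac{(\mathbb E\,y_1\varphi(t_1))^2}{\mathbb E\,\varphi(t_1)^2}<\operatorname{mmse}(r_*)+\delta.\tag{16}$$

If $H$ is symmetric, then so is $A$, and $\varphi$ is odd.

**Step 3: cross-fitting.** Split the rows of $\tilde X$ into $\lfloor\sqrt n\rfloor$ blocks whose sizes differ by at most one. For each block $J$, take $\hat w_{-J}$ from Proposition 3(ii), and let $s_J$ be the sign of $\hat w^\top\hat w_{-J}$. Define

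$$\hat y_i=\varphi(s_J\,\tilde x_i^\top\hat w_{-J}),\qquad i\in J.$$

For $|t|\le1$, define the continuous functions

$$m_1(t)=\mathbb E\,y_1\varphi(t\xi_1+\sqrt{1-t^2}\,g),\qquad m_2(t)=\mathbb E\,\varphi(t\xi_1+\sqrt{1-t^2}\,g)^2.$$

Given $v$ and the rows outside $J$, the pairs $(y_i,\tilde x_i)$ with $i\in J$ are i.i.d. For each fixed sign $s$, the block average of $y_i\varphi(s\,\tilde x_i^\top\hat w_{-J})$ is therefore within $O(n^{-1/4})$ of $m_1(s\,v^\top\hat w_{-J})$ in $L^2$. There are only two signs, so the same holds for $s=s_J$. Moreover, $\|s_J\hat w_{-J}-\hat w\|\to0$ in probability, uniformly over blocks.

Averaging over blocks, and treating $\varphi^2$ in the same way, gives

$$\hat y^\top y/n=m_1(v^\top\hat w)+o_P(1),\qquad\|\hat y\|^2/n=m_2(v^\top\hat w)+o_P(1).$$

If $H$ is not symmetric, $v^\top\hat w\to\sqrt{q'}$. If it is symmetric, $|v^\top\hat w|\to\sqrt{q'}$, and both $m_1^2$ and $m_2$ are even. Since $\|y\|^2/n\to1$, inequality (16) gives (15). Projecting $\hat y$ onto $V$ preserves it.

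### C.4 Conclusion

The function $\phi(S)=S/(\rho+\gamma S)$ is increasing and concave, and it maps $\rho/(\rho+r_*)$ to $1/(1+r_*)$. By Lemma 2, (15) gives estimators whose loss does not depend on $T$ and matches (14) in probability up to an arbitrarily small error. This proves the limit of $\mathcal R^*_{n,d}$ and the statement for $\ell(L)$.

Equation (15) also gives $\limsup\mathcal R^{\rm span}_{n,d}\le\rho/(\rho+r_*)$. Conversely, Lemma 2 and Jensen's inequality give $\mathcal R^*_{n,d}\le\phi(\mathcal R^{\rm span}_{n,d})+o(1)$. This is the matching lower bound. ∎

## D Proofs of Corollaries 5 and 6

### D.1 The threshold

*Part (iii).* Let $p=r/(1+r)$ and $c(x)=\Gamma(x/(1+x))$. Equation (5) gives $D_A(p)=\frac12\log(1+r)-I(r)$. The derivative of $\frac t2\log(1+r/t)$ in $t$ is $c(r/t)$. Thus

$$\Psi_\rho(r)=D_A(p)-\int_\rho^1c(r/t)\,\mathrm dt.$$

Since $c'(x)=x/\{2(1+x)^2\}$, the function $c$ increases and $c(x)/x^2$ decreases. Hence $\Gamma(p)\le c(r/t)\le\Gamma(p)/t^2$ for $t\le1$. With $\rho=1-1/\alpha$, integration gives

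$$D_A(p)-\frac{\Gamma(p)}{\alpha-1}\le\Psi_\rho(r)\le D_A(p)-\frac{\Gamma(p)}\alpha.$$

This proves $\Lambda\le\alpha_c\le\Lambda+1$. Since $A$ is not Gaussian, $D_A(p)>0$ for $p>0$, so $\Lambda$ and $\alpha_c$ are finite.

*Part (i).* By (4), as $r\downarrow0$,

$$\Psi_\rho(r)=-\frac{1-\rho}{4\rho}\,r^2+o(r^2).\tag{17}$$

So $\Psi_{1/2}$ is negative on $(0,\infty)$ outside a compact subinterval of $(0,\infty)$, and the same holds for every smaller $\rho$. On that subinterval, $\Psi_\rho\to-I<0$ uniformly as $\rho\to0$. Hence $\alpha_c>1$.

For $r>0$, $\Psi_\rho(r)$ strictly increases in $\rho$. If $1<\alpha<\alpha_c$, zero is therefore the unique maximizer, and Theorem 4 gives risk tending to one. The risk is nonincreasing in $n$, which covers $\alpha\le1$.

Fix $\alpha_1>\alpha_c$. By (17), there is $r_0>0$ with $\Psi_{1-1/\alpha_1}<0$ on $(0,r_0]$. For $\alpha\in(\alpha_c,\alpha_1]$ the maximum is positive, so every maximizer exceeds $r_0$. Theorem 4 gives the bound for all but countably many such $\alpha$. Monotonicity in $n$ extends it to every $\alpha>\alpha_c$.

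*Part (ii).* After whitening, $T$ is orthogonal, and the loss of a unit vector $b$ is $1-(b^\top v)^2$ with $v=T^\top e_1$. A random rotation of the data makes the risk of any estimator constant. The minimax risk thus equals the Bayes risk for $\mathsf X(y)$.

Apply Proposition 3 with $H=A$. If $\alpha<\Lambda$, the unique maximizer is zero. If $\alpha>\Lambda$, every maximizer is positive. The function $D_A$ is strictly increasing, so the argument of C.1 gives uniqueness for all but countably many $\alpha$. Monotonicity in $n$ covers the rest. ∎

### D.2 Weak components

For $t<1$, the density $f_t=\mathrm dA^0_t/\mathrm dN$ is bounded, so it has a Hermite expansion in $L^2(N)$. Let $\kappa_0$ be the $j$th cumulant of $A^0$. The coefficients of orders $1,\dots,j-1$ vanish, and as $t\to0$,

$$t^{-j/2}(f_t-1)\to\frac{\kappa_0}{j!}\,\mathrm{He}_j\quad\text{in }L^2(N).$$

The function $x\log x-x+1$ lies between $0$ and $(x-1)^2$, and is asymptotic to $(x-1)^2/2$ at $x=1$. Vitali's theorem therefore gives $D_{A^0}(t)\sim\kappa_0^2t^j/(2\,j!)$.

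Since $D_A(p)=D_{A^0}(\varepsilon p)$ and $\kappa^2=\varepsilon^j\kappa_0^2$, we obtain $D_A(p)\sim\kappa^2p^j/(2\,j!)$ uniformly in $p\in(0,1)$. This gives the stated asymptotics for $\Lambda$. As $\Lambda\to\infty$, Corollary 5(iii) transfers them to $\alpha_c$. ∎
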